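# Stratified Fuzzy Datalog Captures Real Polynomial Time on Ordered Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fuzzy Datalog of Lanzinger, Sferrazza, Wałęga, and Gottlob lets each rule choose its own t-norm and admits stratified unary operators. We determine which Boolean queries it expresses on ordered datasets that contain a designated fact of degree 1/2. With the minimum, Łukasiewicz, and product t-norms, the two usual negations, and rational thresholds, these are exactly the queries decidable in polynomial time by a constant-free Blum–Shub–Smale machine. If the only unary operator is the negation $1-a$, they are exactly the topologically closed ones among these queries. Four strata suffice in the first case and two in the second, and for these connectives both numbers are optimal. The minimum can be dropped if more strata are allowed, but neither of the other two t-norms can. As a consequence, when degrees are written in binary, entailment for a fixed negation-free program over the three t-norms is complete for $\mathrm{P}^{\mathrm{PosSLP}}$.

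## 1 Introduction

Facts produced by machine learning models usually come with real-valued scores, and rule languages are a natural means of combining them with exact knowledge. Lanzinger et al. [16] proposed a fuzzy Datalog for this purpose. Unlike its predecessor [15], which is based on Łukasiewicz logic, it allows different t-norms in different rules. It also has stratified unary operators, such as negations. Its entailment problem is PTime-complete in data complexity if operations on degrees have unit cost.

We ask what this language can *express*. Classically, fixed-point logic captures polynomial time on ordered databases [13, 20], and so does Datalog with negation on input predicates [8, 17]. A fuzzy dataset is a vector of reals, so the corresponding class is $\mathrm{P}^0_{\mathbb R}$, polynomial time on Blum–Shub–Smale (BSS) machines without real constants [7].

There are two reasons to expect fuzzy Datalog to be much weaker than this class. First, recursion is monotone and can only pass on a degree or lower it, so it cannot subtract. Second, a machine may make polynomially many sign tests, each depending on the previous ones, as Gaussian elimination does. Recursion over continuous t-norms is continuous. A program can therefore test signs only between strata, that is, in a fixed number of rounds.

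We show that both obstacles can be overcome. For the first, represent a number as the difference of two degrees. For example, $(0.95, 0.85)$ represents $0.1$, and $(0.88, 0.92)$ represents $-0.04$. With $\otimes$ for the Łukasiewicz t-norm, we have

$$(0.95\cdot 0.88)\otimes(0.85\cdot 0.92)=0.618,\qquad (0.95\cdot 0.92)\otimes(0.85\cdot 0.88)=0.622,$$

and the new pair represents the product $-0.004$. For the second obstacle, we replace sign tests by steep ramps. No slope works for all real inputs. However, for $N$ inputs we can continuously compute $N+1$ candidate ramp widths, one of which reproduces the computation exactly.

Our results are as follows. Those on expressiveness concern Boolean queries on ordered datasets with a fact of degree 1/2. A program is *standard* if it uses only the minimum, Łukasiewicz, and product t-norms, the negations $\neg$ and $\sim$, and rational thresholds.

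- Standard programs express exactly the queries in $\mathrm{P}^0_{\mathbb R}$, and four strata suffice. With $\neg$ as the only unary operator, they express exactly the closed queries in $\mathrm{P}^0_{\mathbb R}$, and two strata suffice (Sections 3 and 4).
- For standard programs, both numbers of strata are optimal. A subset of the three t-norms retains this expressive power if and only if it contains both Łukasiewicz and product (Section 5).
- With degrees in binary, entailment for a fixed negation-free standard program is $\mathrm{P}^{\mathrm{PosSLP}}$-complete. It is PosSLP-hard already with the Łukasiewicz and product t-norms, the pair used in the introductory example of [16] (Section 6).

The closest earlier result is due to Grädel and Meer [10], who capture real polynomial time with a functional fixed-point logic. A similar result holds for a recent Datalog-like language over weighted structures [3]. These languages have subtraction and sign tests *inside* recursion, and our theorem shows that neither is needed there. Hannula et al. [11] relate a negation-restricted logic over $[0,1]$ to a restricted nondeterministic BSS model, and use topological closedness to separate it from the full model. Badia et al. [4] characterise weighted classes defined by Turing machines. Heiman et al. [12] translate ReLU-polynomials, up to scaling, into propositional fuzzy formulas with both of our t-norms. Their formulas may nest negation to any depth, which a stratified program cannot do.

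## 2 Stratified Datalog over t-Norms

In this section, we recall the language of [16, Section 5] and define the queries we study. As there, we use the satisfaction parameter $K=1$ and no existential quantifiers.

**t-norms and operators.** A t-norm is a commutative, associative, monotone operation on $[0,1]$ with identity 1. Every t-norm is bounded by the minimum. The *standard t-norms* are
$$a\wedge b=\min\{a,b\},\qquad a\otimes b=\max\{0,a+b-1\},\qquad a\cdot b .$$
The *standard operators* are $\neg a=1-a$, $\;{\sim}a=[a=0]$, and $\Delta_T\,a=[a\ge T]$ for rational $T$. Here $[\varphi]$ is 1 if $\varphi$ holds and 0 otherwise.

**Programs.** A rule has the form
$$U_1R_1(\mathbf x_1)\odot\dots\odot U_kR_k(\mathbf x_k)\to R(\mathbf x),$$
where the t-norm $\odot$ depends on the rule and each $U_i$ is a unary operator or is absent. Every variable must occur in a body atom without an operator.

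A *program with $k$ strata* is a sequence $\Pi_1,\dots,\Pi_k$ of finite rule sets. Each intensional predicate is defined in a single stratum. It does not occur in earlier strata, and it occurs under an operator only in later ones. Operators may be applied to extensional predicates anywhere, so programs with one stratum are the semi-positive programs. A program is *standard* if all its t-norms and operators are.

**Semantics.** A dataset assigns degrees to finitely many extensional atoms, and all other extensional atoms have degree 0. The strata are evaluated in order. Each gives its atoms the least degrees for which the head of every ground rule is at least as true as its body. We write $\mathcal I(A)$ for the resulting degree of $A$. *Entailment* asks whether $\mathcal I(A)\ge c$.

**Queries.** Fix a finite non-empty set of input predicates. An *ordered dataset* has constants $a_1,\dots,a_n$ with $n\ge2$. It consists of:

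- the facts $\mathit{First}(a_1)$, $\mathit{Last}(a_n)$, and $\mathit{Succ}(a_i,a_{i+1})$ for $i<n$, all of degree 1;
- a nullary fact $\mathit{Half}$ of degree 1/2;
- arbitrary real degrees for the $N$ ground atoms over the input predicates, which we list lexicographically as $x\in[0,1]^N$.

A *query* is a sequence $Q=(Q_n)_{n\ge2}$ with $Q_n\subseteq[0,1]^N$. It is *closed* if each $Q_n$ is a closed set. A program *expresses* $Q$ if there are a nullary predicate $\mathit{Goal}$ and a rational $c$ such that, on every ordered dataset, $x\in Q_n$ holds exactly when $\mathcal I(\mathit{Goal})\ge c$.

**Real polynomial time.** An *algebraic circuit* has inputs, the constant 1, gates $+,-,\times$, and *tests* $z\mapsto[z>0]$. Its last gate is a test, and it accepts if this test returns 1. We use the standard circuit characterisation of BSS polynomial time [7, 18]: a query $Q$ is in $\mathrm{P}^0_{\mathbb R}$ if and only if a Turing machine can construct, in time polynomial in $n$, an algebraic circuit whose accepted points in $[0,1]^N$ form $Q_n$.

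The upper bound is essentially known. It rests on an argument that goes back to Knuth [14] and also underlies [1, 16]. We need it in the following form.

**Lemma 1.** *For a fixed program and $n$ constants, all degrees are computed from the extensional ones by a circuit that can be constructed in time polynomial in $n$. For each stratum, the circuit applies operators to extensional and previously computed degrees, and then uses only $\max$ and the t-norms of the program.*

*Proof.* Consider the derivation trees of one stratum, evaluated with the t-norms of their rules. Values do not increase towards the root. If an atom occurs twice on a branch, replacing the upper subtree by the lower one therefore does not decrease the value of the tree. So the best value for each atom is attained by a tree whose height is at most the number of ground atoms. These best values, with 0 for atoms that have no tree, form a model that lies below every model. They are computed by polynomially many rounds of naive evaluation. ∎

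Call a function *piecewise rational* if its domain splits into finitely many pieces, defined by polynomial sign conditions over $\mathbb Q$, on each of which it is a quotient of polynomials over $\mathbb Q$. A constant-free BSS machine evaluates such a function in constant time. All standard connectives are piecewise rational.

**Corollary 2.** *A query expressed with piecewise rational t-norms and operators is in $\mathrm{P}^0_{\mathbb R}$. If they are all continuous, the query is also closed.*

## 3 Postponing Sign Tests

In this section, we move all tests of an algebraic circuit to a single final round. A *max-circuit* has inputs $X_0,\dots,X_N$, gates $-,\times,\max$, and no constants. It can add, since $u+v=u-((v-v)-v)$.

Fix an algebraic circuit with $s$ gates, inputs included, and let $S\subseteq[0,1]^N$ be the set it accepts. Number its tests $1,\dots,m$ in order of evaluation, and replace the outcome of test $i$ by a variable $B_i$. The argument of test $i$ becomes an integer polynomial $G_i(X,B)$ in $X_1,\dots,X_N,B_1,\dots,B_{i-1}$. The *true run* on $x$ is the unique $b\in\{0,1\}^m$ with $b_i=[G_i(x,b)>0]$ for all $i$. Thus $x\in S$ if and only if the true run has $b_m=1$.

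Let $\|G\|$ be the sum of the absolute values of the coefficients of $G$. Induction on gates gives $\deg G_i\le2^s$ and $\|G_i\|\le2^{2^s}$. Hence, for $L=2^{2^{s+1}}$,
$$|G_i(x,b)-G_i(x,b')|\le L\max_{k<i}|b_k-b'_k|\qquad\text{for }x\in[0,1]^N,\ b,b'\in[0,1]^m.\tag{1}$$

Let $\mathcal G=\{G_i(X,b): i\le m,\ b\in\{0,1\}^m\}$. Put $D=2^{\kappa s^2}$, where $\kappa$ is an absolute integer constant. We take $\kappa$ large enough that $2L\le 2^D$ and that the $2^{O(s^2)}$ bounds in Lemmas 4 and 7 are below $D$.

### 3.1 Scales

Call a sequence $y_0,\dots,y_k$ *steep* if $0<y_0\le2^{-D}$ and $0<y_{j+1}\le y_j^D$ for all $j<k$. It is a familiar fact in algebraic complexity that such sequences behave like algebraically independent numbers (cf. the witness theorem in [7]).

**Lemma 3.** *A non-zero integer polynomial $A$ with total degree less than $D$ and $\|A\|\le2^D$ does not vanish on a steep sequence.*

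*Proof.* Order exponent vectors lexicographically, with the last coordinate most significant. Let $\alpha$ be the least one occurring in $A$, and let $\beta$ be any other. At the last position $j$ where they differ, $\beta_j>\alpha_j$. If $j=0$, then $y^\beta/y^\alpha\le y_0$. If $j>0$, then
$$y^\beta/y^\alpha\le y_j\prod_{i<j}y_i^{-\alpha_i}\le y_j\,y_{j-1}^{-(D-1)}\le y_{j-1}\le y_0 .$$
The terms other than that of $y^\alpha$ therefore sum to at most $(\|A\|-1)\,y_0\,y^\alpha<y^\alpha$ in absolute value. ∎

The set $\mathcal G$ can be exponentially large, but its values at a point occupy few scales. The proof is the pigeonhole argument of Siegel's lemma.

**Lemma 4.** *There are no $x\in[0,1]^N$ and $H_0,\dots,H_N\in\mathcal G$ such that $H_0(x),\dots,H_N(x)$ is steep.*

*Proof.* Let $d=2((N+1)2^s)^N$, and consider the $U=d^{N+1}$ products $H_0^{\alpha_0}\cdots H_N^{\alpha_N}$ with all $\alpha_j<d$. Together they involve at most $((N+1)2^sd)^N=U/2$ monomials. Their coefficients are bounded in absolute value by $V=L^{(N+1)d}$.

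Put $K=2UV$. There are $(K+1)^U$ linear combinations of these products with coefficients in $\{0,\dots,K\}$. They yield at most $(2UVK+1)^{U/2}=(K^2+1)^{U/2}$ polynomials, so two of them coincide. Their difference gives a non-zero integer polynomial $A$ with $A(H_0,\dots,H_N)=0$, with $\deg A<(N+1)d$, and with $\|A\|\le UK$. Since $N\le s$, both $\deg A$ and $\log_2\|A\|$ are $2^{O(s^2)}$. Now apply Lemma 3. ∎

### 3.2 Soft Runs

For $0<\varepsilon\le2^{-D}$, let $h(z)=\min\{1,\max\{0,z/\varepsilon\}\}$. The *soft run* on $x$ at width $\varepsilon$ is the vector $b\in[0,1]^m$ defined successively by $b_i=h(G_i(x,b))$. Its *defect* is
$$\delta=\max_i\min\{b_i,1-b_i\}.$$
If $\delta=0$, then $b_i=1$ implies $G_i(x,b)\ge\varepsilon$, and $b_i=0$ implies $G_i(x,b)\le0$. In that case $b$ is the true run. A positive defect, on the other hand, reveals a new scale.

**Lemma 5.** *If $\delta>0$, then $\varepsilon^{2m}\delta\le H(x)<\varepsilon$ for some $H\in\mathcal G$.*

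*Proof.* Define $\bar b\in\{0,1\}^m$ successively by $\bar b_i=[G_i(x,\bar b)\ge\varepsilon]$. Let $v$ be the maximum of 0 and of those values $G_i(x,\bar b)$ that are below $\varepsilon$. Then $|h(G_i(x,\bar b))-\bar b_i|\le v/\varepsilon$ for every $i$. Since $h$ is $(1/\varepsilon)$-Lipschitz, (1) gives
$$|b_i-\bar b_i|\le\frac L\varepsilon\max_{k<i}|b_k-\bar b_k|+\frac v\varepsilon .$$
We have $L\le1/(2\varepsilon)$ and $\varepsilon\le1/2$, so induction yields $|b_i-\bar b_i|\le v\varepsilon^{-2i}$. As $\bar b$ is Boolean, $\delta\le v\varepsilon^{-2m}$. In particular $v>0$, so $v$ is one of the values $G_i(x,\bar b)<\varepsilon$. ∎

We now perform soft runs in rounds $j=0,\dots,N$. Round $j$ has width $\varepsilon_j$, defect $\delta_j$, and output $o_j=b_m$, where
$$\varepsilon_0=2^{-D},\qquad\varepsilon_{j+1}=(\varepsilon_j^{2m}\delta_j)^D .$$
Round $j$ is *live* if $\varepsilon_0,\dots,\varepsilon_j$ are all positive. The other rounds are undefined.

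**Lemma 6.** *For every $x\in[0,1]^N$, some live round has defect 0.*

*Proof.* Otherwise all $N+1$ rounds are live and have positive defect. Lemma 5 gives $H_j\in\mathcal G$ with $0<\varepsilon_j^{2m}\delta_j\le H_j(x)<\varepsilon_j$. Then $H_0(x)<2^{-D}$ and $H_{j+1}(x)<\varepsilon_{j+1}\le H_j(x)^D$, contradicting Lemma 4. ∎

When $S$ is closed, we do not need to recognise a defect of exactly 0. The next lemma is an effective Łojasiewicz inequality in the spirit of [5, 19].

We derive it from quantifier elimination [6, Theorem 14.16]. Suppose a subset of $\mathbb R^2$ is defined by an existential formula with $N$ quantified variables, whose integer polynomials have degree at most $d\ge2$ and coefficients of at most $t$ bits. Then it has a quantifier-free definition whose polynomials have degree $d^{O(N)}$ and coefficients of $t\,d^{O(N)}$ bits.

**Lemma 7.** *If $S$ is closed and $x\in S$, then every soft run on $x$ satisfies $\max\{\delta,b_m\}>\varepsilon^{D+1}$.*

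*Proof.* Suppose not, and let $\bar b$ be the Boolean vector nearest to $b$. Then $\bar b_m=0$ and $|b_i-\bar b_i|\le\delta\le\varepsilon^{D+1}$ for all $i$. Let $W$ be the set of pairs $(e,e')\in\mathbb R^2$ for which some $y\in S$ satisfies
$$2G_i(y,\bar b)\ge e\ \text{ whenever }\bar b_i=1,\qquad G_i(y,\bar b)\le e'\ \text{ whenever }\bar b_i=0 .$$
Since $S$ is compact, $W$ is closed. Moreover $(\varepsilon,0)\notin W$, because $\bar b$ would otherwise be a rejecting true run on a point of $S$.

Next, $(\varepsilon+L)\delta\le\delta/\varepsilon\le\varepsilon^D$. If $\bar b_i=1$, then $G_i(x,b)\ge\varepsilon-\varepsilon\delta$, so (1) gives $G_i(x,\bar b)\ge\varepsilon-\varepsilon^D\ge\varepsilon/2$. If $\bar b_i=0$, then $G_i(x,b)\le\varepsilon\delta$, so $G_i(x,\bar b)\le\varepsilon^D$. Hence $(\varepsilon,\varepsilon^D)\in W$.

Within the unit cube, $S$ is defined by sign conditions on $\mathcal G$. Quantifier elimination therefore defines $W$ by sign conditions on non-zero integer polynomials $A$ for which $\deg A$ and $\log_2\|A\|$ are $2^{O(s^2)}$. By Lemma 3, none of them vanishes on the segment $\{\varepsilon\}\times(0,\varepsilon^D]$. So the whole segment lies in $W$. Since $W$ is closed, $(\varepsilon,0)\in W$, a contradiction. ∎

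It remains to remove the divisions by $\varepsilon_j$. The same step allows us to scale the inputs down by any factor $\eta$.

**Proposition 8.** *From an algebraic circuit accepting $S\subseteq[0,1]^N$, one can construct in polynomial time a max-circuit with gates $f,f_0,g_0,\dots,f_N,g_N$ such that the following hold on input $(\eta,\eta x)$, for all $\eta>0$ and $x\in[0,1]^N$.*

1. *$x\in S$ if and only if $f_j\le0<g_j$ for some $j$.*
2. *If $S$ is closed, then $x\in S$ if and only if $f\le0$.*

*Proof.* Write the $N+1$ rounds, together with $F_j=\varepsilon_j^{D+1}-\max\{\delta_j,o_j\}$, as one circuit over $1,+,-,\times,\max,\div$. With repeated squaring, it has polynomial size.

Replace each gate $u$ by a pair $(p_u,q_u)$ of max-circuit gates:

- the input $x_i$ becomes $(X_i,X_0)$, and 1 becomes $(X_0,X_0)$;
- $u\circ v$ becomes $(p_uq_v\circ p_vq_u,\ q_uq_v)$, for $\circ\in\{+,-,\max\}$;
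- $u\times v$ becomes $(p_up_v,\ q_uq_v)$, and $u\div v$ becomes $(p_uq_v,\ q_up_v)$.

By induction, if all divisors used to compute $u$ are positive, then $q_u>0$ and $u=p_u/q_u$.

Computing $\varepsilon_j$ requires division only by 2 and by $\varepsilon_0,\dots,\varepsilon_{j-1}$. Hence $\lambda_j=\prod_{i\le j}p_{\varepsilon_i}$ is positive if round $j$ is live. Otherwise it is zero, because the first vanishing width contributes a zero factor. Put
$$f_j=p_{\delta_j},\qquad g_j=\lambda_j\,p_{o_j},\qquad f=\max_j\lambda_j\,p_{F_j}.$$

The condition $f_j\le0<g_j$ says that round $j$ is live, has defect 0, and accepts. So (1) of the proposition follows from Lemma 6. The condition $f>0$ says that $F_j>0$ in some live round. If $x\notin S$, this holds in the round given by Lemma 6, where $\delta_j=o_j=0$. If $S$ is closed and $x\in S$, it fails by Lemma 7. ∎

## 4 Capturing Real Polynomial Time

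We now evaluate max-circuits by recursion over t-norms. Fix a query $Q\in\mathrm{P}^0_{\mathbb R}$, and for each $n$ take the max-circuit that Proposition 8 provides for $Q_n$. As in the simulation of arithmetic by monotone systems of Etessami and Yannakakis [9], we store each number together with a complementary one.

**Describing the circuit.** Tie each input $X_i$ with $i\ge1$ to the $i$th input atom. Tie $X_0$ to $\mathit{First}(a_1)$, which has degree 1. Add a zero input tied to $\mathit{First}(a_2)$, which has degree 0.

We can copy any gate, including the zero gate, by subtracting zero. Thus we may arrange the circuit in layers $0,\dots,\ell$, with the inputs in layer 0, the distinguished gates in layer $\ell$, and all wires between consecutive layers. Set
$$\gamma_i=4^{\,i-\ell}/2,\qquad\eta=2\gamma_0 .$$
Let $\mathrm{val}(w)$ be the value of gate $w$ when each input is $\eta$ times the degree of its atom.

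For a large enough fixed $k$, we name gates by $k$-tuples of constants. Below, $u,v,w,e,e'$ stand for $k$-tuples of variables. We use the following crisp relations:

- $\mathit{Gate}(w)$ and $\mathit{In}(w)$ hold of gates and input gates, respectively, and $\mathit{In}_R(w,\mathbf y)$ says that $w$ is tied to $R(\mathbf y)$;
- $\mathit{Sub}(w,u,v)$, $\mathit{Mul}(w,u,v)$, and $\mathit{Max}(w,u,v)$ give the operation and operands of $w$;
- $\mathit{Out}$ holds of $f$, and $\mathit{Pair}$ holds of the pairs $(f_j,g_j)$;
- $\mathit{First}^k$ and $\mathit{Succ}^k$ describe the lexicographic order on tuples;
- $\mathit{Exp}(w,e)$ holds if $w$ is in layer $i$ and $e$ is tuple number $2(\ell-i)+1$, counting from 1.

These relations are computable in time polynomial in $n$. Every polynomial-time query on structures with $\mathit{First}$, $\mathit{Last}$, and $\mathit{Succ}$ is definable in semi-positive Datalog [8, 17]. On the degrees 0 and 1, t-norms and $\neg$ behave classically. So we may define these relations in the first stratum.

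**The first stratum.** In addition, $\Pi_1$ contains the following rules, where $R$ ranges over $\mathit{First}$ and the input predicates:
$$\begin{aligned}
\mathit{First}^k(e)\cdot\mathit{Half}&\to\mathit{Pow}(e), &
\mathit{Succ}^k(e,e')\cdot\mathit{Pow}(e)\cdot\mathit{Half}&\to\mathit{Pow}(e'),\\
\mathit{Exp}(w,e)\cdot\mathit{Pow}(e)&\to C(w), &
C(w)\cdot C(w)&\to C_2(w),\\
\mathit{In}_R(w,\mathbf y)\cdot C(w)\cdot R(\mathbf y)&\to\mathit{Yes}(w), &
\mathit{In}_R(w,\mathbf y)\cdot C(w)\cdot\neg R(\mathbf y)&\to\mathit{No}(w).
\end{aligned}$$
On the $j$th tuple, $\mathit{Pow}$ has degree $2^{-j}$. For $w$ in layer $i$, the atoms $C(w)$ and $C_2(w)$ therefore have degrees $\gamma_i$ and $\gamma_i^2$. If $w$ is tied to an atom of degree $\xi$, then $\mathit{Yes}(w)$ and $\mathit{No}(w)$ have degrees $\gamma_0\xi$ and $\gamma_0(1-\xi)$.

**The second stratum.** Write $A^{\otimes r}$ for $r$ copies of $A$ joined by $\otimes$. The stratum $\Pi_2$ consists of these rules:
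$$\begin{aligned}
\mathit{In}(w)\otimes\neg\mathit{No}(w)&\to P(w),\\
\mathit{In}(w)\otimes\neg\mathit{Yes}(w)\otimes\neg C(w)&\to M(w),\\[4pt]
\mathit{Sub}(w,u,v)\otimes P(u)\otimes M(v)\otimes(\neg C(u))^{\otimes2}&\to P(w),\\
\mathit{Sub}(w,u,v)\otimes M(u)\otimes P(v)\otimes(\neg C(u))^{\otimes2}&\to M(w),\\[4pt]
Y(u)\cdot Z(v)&\to T_{YZ}(u,v)\quad\text{for }Y,Z\in\{P,M\},\\
\mathit{Mul}(w,u,v)\otimes T_{PP}(u,v)\otimes T_{MM}(u,v)\otimes(\neg C_2(u))^{\otimes2}&\to P(w),\\
\mathit{Mul}(w,u,v)\otimes T_{PM}(u,v)\otimes T_{MP}(u,v)\otimes(\neg C_2(u))^{\otimes2}&\to M(w),\\[4pt]
\mathit{Max}(w,u,v)\otimes P(u)\otimes(\neg C(u))^{\otimes3}&\to P(w),\\
\mathit{Max}(w,u,v)\otimes P(v)\otimes(\neg C(u))^{\otimes3}&\to P(w),\\
M(u)\wedge M(v)&\to\mathit{Low}(u,v),\\
\mathit{Max}(w,u,v)\otimes\mathit{Low}(u,v)\otimes(\neg C(u))^{\otimes3}&\to M(w).
\end{aligned}$$

**Lemma 9.** *For every gate $w$ in layer $i$,*
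$$\mathcal I(P(w))=1-\gamma_i+\tfrac12\mathrm{val}(w),\qquad\mathcal I(M(w))=1-\gamma_i-\tfrac12\mathrm{val}(w).$$

*Proof.* Call $1-a$ the *cost* of a degree $a$. The t-norm $\otimes$ adds costs and truncates the sum at 1. The degrees at a gate depend only on the first stratum and on its operands, so we can use induction on layers. We first ignore truncation. Upper signs refer to $P$ and lower signs to $M$.

At an input tied to an atom of degree $\xi$, the costs are $\gamma_0\mp\gamma_0\xi$, as required. Now let $w$ have operands in layer $i$ with values $a$ and $b$, and write $\gamma=\gamma_i$. The costs at $w$ are
$$\begin{aligned}
\text{subtraction:}\quad&(\gamma\mp\tfrac a2)+(\gamma\pm\tfrac b2)+2\gamma=4\gamma\mp\tfrac12(a-b),\\
\text{multiplication:}\quad&2-\big(2(1-\gamma)^2\pm\tfrac12ab\big)+2\gamma^2=4\gamma\mp\tfrac12ab,\\
\text{maximum:}\quad&\big(\gamma\mp\tfrac12\max\{a,b\}\big)+3\gamma=4\gamma\mp\tfrac12\max\{a,b\}.
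\end{aligned}$$
Since $4\gamma=\gamma_{i+1}$, these are the claimed costs. At any gate, both costs are sums of non-negative terms, and they add up to at most $2\gamma_\ell=1$. So truncation changes neither of them. ∎

**Theorem 10.** *Let $Q$ be a query on ordered datasets.*

1. *$Q$ is expressed by a standard program if and only if $Q\in\mathrm{P}^0_{\mathbb R}$. Four strata and the operators $\neg$ and $\sim$ suffice.*
2. *$Q$ is expressed by a standard program whose only operator is $\neg$ if and only if $Q\in\mathrm{P}^0_{\mathbb R}$ and $Q$ is closed. Two strata suffice.*

*Proof.* Both "only if" directions follow from Corollary 2. For the converse, recall that $\gamma_\ell=1/2$. In the last layer, $P(w)$ and $M(w)$ thus have degrees $\frac12\pm\frac12\mathrm{val}(w)$.

For (2), add $\mathit{Out}(w)\otimes M(w)\to\mathit{Goal}$ to $\Pi_2$. Then $\mathcal I(\mathit{Goal})\ge1/2$ if and only if $\mathrm{val}(f)\le0$, and Proposition 8(2) applies.

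For (1), add $P(w)\otimes\mathit{Half}\to\mathit{Pos}(w)$ to $\Pi_2$. In the last layer, $\mathit{Pos}(w)$ has degree $\max\{0,\mathrm{val}(w)/2\}$. The third and fourth strata are, respectively,
$$\mathit{Gate}(w)\otimes{\sim}\mathit{Pos}(w)\to\mathit{NonPos}(w),$$
$$\mathit{Pair}(u,v)\otimes\mathit{NonPos}(u)\otimes\neg\mathit{NonPos}(v)\to\mathit{Goal}.$$
By Proposition 8(1), $\mathit{Goal}$ has degree 1 on $Q_n$ and degree 0 elsewhere. ∎

Together with Corollary 2, this shows that many other connectives add no expressive power. Examples are the Hamacher t-norms with rational parameters, the nilpotent minimum, and the drastic product.

**Corollary 11.** *On ordered datasets, every query expressed with piecewise rational t-norms and operators is expressed by a standard program with four strata. If these connectives are continuous, two strata and the operator $\neg$ suffice.*

## 5 Necessary Strata and t-Norms

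In this section, we show that Theorem 10 is tight. Throughout, there is a single unary input predicate, so $N=n$. Classically, one stratum captures polynomial time. In the fuzzy setting, one stratum cannot even compare an average with 1/2.

**Theorem 12.** *No standard program with one stratum expresses the closed query $\sum_ix_i\ge n/2$. No standard program with three strata expresses the query $\sum_ix_i>n/2$.*

*Proof.* Fix a standard program and a rational threshold $c$. Let $\theta$ be the least positive number among $1/4$, $c$, and the thresholds $T$ in the program. Let $r_0$ be the largest integer with $(3/4)^{r_0}\ge\theta$, and put $n=2r_0+1$.

Choose algebraically independent $z_1,\dots,z_{n-1}$ close to 1/2, and define $z_n$ by $\sum_iz_i=n/2$. We may assume $z\in(1/4,3/4)^n$. Any $n-1$ coordinates of $z$ generate the same field over $\mathbb Q$, so they are algebraically independent.

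We claim that every first-stratum degree $\varphi$, viewed as a function of $x$, is continuous near $z$ and is of one of three kinds:

- (a) $\varphi$ is constantly 0 or constantly 1 near $z$;
- (b) $0<\varphi(z)<\theta$;
- (c) $\theta\le\varphi(z)\le3/4$, and near $z$ the function $\varphi$ is a polynomial over $\mathbb Q$ in some $r$ of the variables, where $\varphi(z)\le(3/4)^r$.

In kind (c) we have $r\le r_0$.

Each $z_i$ is irrational. So near $z$, every extensional atom, with or without an operator, equals $0$, $1$, $1/2$, $x_i$, or $1-x_i$. These functions are of kind (a) or (c). By Lemma 1, it remains to check that $\max$ and the three t-norms preserve the claim. They preserve continuity, and the case where an argument is of kind (a) is immediate.

Suppose one argument is of kind (b) and the other is of kind (b) or (c). Their minimum and product are of kind (b). Their sum at $z$ is below 1, so $\otimes$ gives 0 near $z$. Their maximum is of kind (b) or agrees near $z$ with the argument of kind (c).

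Suppose both arguments are of kind (c), given by polynomials $p$ and $q$ in $r$ and $r'$ variables. Since $r+r'\le n-1$, each of $p-q$ and $p+q-1$ is either identically zero or non-zero at $z$. Hence the result is 0 near $z$, or it is positive at $z$ and agrees near $z$ with one of $p$, $q$, $pq$, and $p+q-1$. At $z$ we have $p+q-1\le pq\le(3/4)^{r+r'}$. This proves the claim.

It follows that $[\varphi=0]$ and $[\varphi\ge T]$ are constant near $z$, for every threshold $T$ of the program and for $T=c$. In kind (c), this is because $p-T$ is identically zero or non-zero at $z$. A program with one stratum therefore gives the same answer throughout a neighbourhood of $z$, which the first query does not.

For three strata, all first-stratum degrees, and all operators applied to them, are continuous near $z$. By Lemma 1, so are all second-stratum degrees. Applying $\neg$, $\sim$, or $\Delta_T$ to a continuous function gives an upper semicontinuous function, and continuous monotone operations preserve upper semicontinuity. Thus the set where $\mathcal I(\mathit{Goal})\ge c$ is closed relative to a neighbourhood of $z$. But $z$ fails the second query and is a limit of points that satisfy it. ∎

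Next we show that mixing t-norms is essential.

**Theorem 13.** *Let $\mathcal T\subseteq\{\wedge,\otimes,\cdot\}$. Standard programs with t-norms from $\mathcal T$ and any number of strata express all $\mathrm{P}^0_{\mathbb R}$ queries on ordered datasets if and only if $\mathcal T$ contains both $\otimes$ and $\cdot$. The same holds for closed $\mathrm{P}^0_{\mathbb R}$ queries and programs whose only operator is $\neg$.*

*Proof.* We first eliminate $\wedge$, by the device that writes ReLU networks as differences of convex functions [21]. In the rules for $\mathit{Sub}$ and $\mathit{Mul}$, delete the conjuncts $\neg C(u)$ and $\neg C_2(u)$. Replace the last four rules of $\Pi_2$ by
$$\begin{aligned}
\mathit{Max}(w,u,v)\otimes P(u)\otimes M(v)&\to P(w),\\
\mathit{Max}(w,u,v)\otimes M(u)\otimes P(v)&\to P(w),\\
\mathit{Max}(w,u,v)\otimes M(u)\otimes M(v)&\to M(w).
\end{aligned}$$
Costs in layer 0 are at most $2\gamma_0$, and each layer multiplies the largest cost by at most 4. Costs in layer $i$ are therefore at most $2\gamma_i\le1$, and truncation has no effect.

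By induction, $\mathcal I(P(w))-\mathcal I(M(w))=\mathrm{val}(w)$. Indeed, for operands with degree pairs $(p,q)$ and $(p',q')$, the three gate types give the differences
$$(p-q)-(p'-q'),\qquad (p-q)(p'-q'),\qquad \max\{p-q,\;p'-q'\}.$$
In a new stratum, let $P(w)\otimes\neg M(w)\to\mathit{Pos}(w)$. Then $\mathit{Pos}(w)$ has degree $\max\{0,\mathrm{val}(w)\}$. For arbitrary queries, finish as in Theorem 10(1). For closed queries, use $\mathit{Out}(w)\otimes\neg\mathit{Pos}(w)\to\mathit{Goal}$ with $c=1$.

If the product is missing, Lemma 1 shows that all degrees are piecewise linear, with finitely many pieces defined by linear inequalities. The closed query $x_1^2\le x_2$ is then not expressible.

Finally, suppose $\otimes$ is missing. Take $n=2$ and $z=(t,t)$, where $t\in(0,1)$ is transcendental. We claim that every gate of the circuit in Lemma 1 is continuous at $z$ and is of one of two kinds. Either it is a rational constant near $z$, or its value at $z$ is $p(t)$ for a non-constant polynomial $p$ over $\mathbb Q$. Values of the second kind are irrational.

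The claim holds for inputs, and it is preserved by $\neg$ and by products. If the arguments of $\min$ or $\max$ differ at $z$, the gate agrees with one of them near $z$. If they are equal at $z$, they are of the same kind, and so is the gate. The operators $\sim$ and $\Delta_T$ give a constant near $z$ on both kinds. This proves the claim.

For the same reason, $[\mathcal I(\mathit{Goal})\ge c]$ is constant near $z$. So the closed query $x_1\le x_2$ is not expressible. ∎

## 6 Entailment with Degrees in Binary

The PTime bound of [16] counts each operation on degrees as one step. We now determine the data complexity on Turing machines, with degrees and thresholds given as fractions in binary.

PosSLP is the problem of deciding whether a circuit over $1,+,-,\times$ computes a positive integer. It lies in the counting hierarchy and is not known to be in NP. Allender et al. [2] proved that $\mathrm{P}^{\mathrm{PosSLP}}$ consists exactly of the binary languages decidable in polynomial time by constant-free BSS machines.

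**Theorem 14.** *With degrees in binary, entailment for every fixed standard program is in $\mathrm{P}^{\mathrm{PosSLP}}$. Under polynomial-time many-one reductions, it is*

1. *$\mathrm{P}^{\mathrm{PosSLP}}$-complete for some fixed standard program without unary operators, and*
2. *PosSLP-hard for some such program that uses only $\otimes$ and $\cdot$.*

*Proof.* A BSS machine can convert the input fractions to reals and evaluate the circuit of Lemma 1. Membership follows from [2].

Let $\Pi^*$ be $\Pi_2$ with $\neg\mathit{Yes}$, $\neg\mathit{No}$, $\neg C$, and $\neg C_2$ replaced by fresh extensional predicates. Treat the relations describing the circuit as extensional too, with one constant per gate. Given a layered max-circuit and a Boolean vector $x$, the degrees needed in Lemma 9 are dyadic numbers of $O(\ell)$ bits. In polynomial time we can thus write a dataset on which, for $w$ in the last layer, $\mathcal I(M(w))\ge1/2$ if and only if $\mathrm{val}(w)\le0$.

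For (1), take a language in $\mathrm{P}^{\mathrm{PosSLP}}$. Its words of length $N$ form a finite, hence closed, subset of $[0,1]^N$. By [2], this subset is accepted by an algebraic circuit constructible in polynomial time, where we include a check that all inputs are 0 or 1. Proposition 8(2) then gives a reduction to entailment for $\Pi^*$.

For (2), let a circuit compute the integer $Z$. Apply the translation into pairs from the proof of Proposition 8 to the circuit for $1-Z$. The resulting numerator gate has the sign of $1-Z$, so it is non-positive exactly when $Z>0$. Neither this translation nor the layering introduces $\max$ gates. We can therefore delete the last four rules of $\Pi^*$, and with them the only use of $\wedge$. ∎

## 7 Discussion and Future Work

**Summary.** On ordered datasets with a fact of degree 1/2, standard stratified programs express exactly the Boolean queries in $\mathrm{P}^0_{\mathbb R}$. With $\neg$ alone, they express exactly the closed ones. The optimal numbers of strata are four and two, respectively, and both results need the Łukasiewicz and product t-norms together.

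**Discussion.** Theorem 14 is consistent with the unit-cost analysis of [16]. It shows that, for standard programs, that PTime bound carries over to Turing machines if and only if PosSLP is in PTime.

The fact $\mathit{Half}$ can be replaced by a unary operator with constant value 1/2. Some such source of a non-Boolean degree is needed unless PosSLP is in PTime. Without one, standard programs behave classically on crisp datasets, so they decide only PTime properties of them.

**Future Work.** Our characterisation concerns threshold queries, and it leaves open which real-valued functions arise as output degrees. We also do not know the optimal number of strata when the minimum t-norm is absent. Finally, it would be interesting to extend Theorem 13 to all sets of piecewise rational t-norms. A first case is a pair of Hamacher t-norms with positive parameters, where our multiplication rules are not available.
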